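\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pd}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Int}{\mathrm{int}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{Nonconvex set values of stochastic differential games:\\
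exterior cones and exact scalarization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the geometry of the set of equilibrium payoffs, or set value, of an
$N$-player stochastic differential game in which the players can add unbounded
drifts at convex superlinear costs. This set can be nonconvex. We prove that any
two of its points are nevertheless joined inside it by a coordinatewise monotone
path. Consequently, $2^N$ Pascoletti--Serafini scalarizations give its signed
distance function exactly, and it satisfies the exterior cone condition with
untruncated cones of half-angle $\arcsin(1/\sqrt N)$. This angle is optimal. The
hypothesis under which Ma, Xia, and Zhang characterize the boundaries of set
values thus always holds for these games. For quadratic costs we show that the
set value becomes convex in exponential coordinates, and in the standard models
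we identify all sets that arise as limits of set values.
\end{abstract}

\section{Introduction}\label{sec:1}

A nonzero sum game usually has many equilibria with different payoffs, and the
natural substitute for a value function is the set of all these payoffs. This
viewpoint is central to the theory of repeated games (see, e.g., [Sannikov, 2007]
\cite{S07} and [Bernard--Frei, 2016] \cite{BF16}). For stochastic differential
games it was developed in [Buckdahn--Cardaliaguet--Rainer, 2004] \cite{BCR04},
and under the name \textsl{set value} in [Feinstein--Rudloff--Zhang, 2022]
\cite{FRZ22} and [Qiao--Zhang, 2024] \cite{QZ24}; see also
[\.{I}\c{s}eri--Zhang, 2021] \cite{IZ21} for mean field games. In order to work
with such a set through scalar quantities, one has to know what shapes it can
take.

For convex sets the support function suffices. To go beyond convexity,
[Ma--Xia--Zhang, 2025] \cite{MXZ25} proposed to trace the boundary by the cone
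scalarization of [Pascoletti--Serafini, 1984] \cite{PS84}, with circular cones
of varying orient. Their method requires an exterior cone condition, whose radius
and aperture must be known in advance. In the application to games
\cite[\S6.1]{MXZ25}, the condition is assumed to hold with infinite radius. For
games in general this can fail: every finite union of rectangles, such as a
square frame, is the equilibrium payoff set of a bimatrix game
([Lehrer--Solan--Viossat, 2011] \cite{LSV11}).

Brownian noise changes the picture. If the drift is bounded, as in \cite{QZ24},
a short initial piece of the state path is a public coin that nobody can bias,
and the set value is convex. Convexity also holds for multi-criteria control with
Lipschitz data ([\.{I}\c{s}eri--Zhang, 2023] \cite{IZ23}). Many standard games,
however, have unbounded controls with quadratic or other superlinear costs (e.g.,
[Bensoussan--Frehse, 2000] \cite{BF00}). This case is singled out in
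\cite[\S2]{QZ24} as much harder. The players can then bias every coin at finite
cost, however quickly it is tossed. As we shall see, convexity is indeed lost.

Our main result is that a rigid structure survives, with no Isaacs condition and
for arbitrary bounded interactions between the players. The set value
$\V\subset\R^N$ is connected by monotone paths, and this gives the dual
representation
\begin{equation}\label{1.1}
 \min_{\sigma\in\{-1,1\}^N}\ \max_{y\in\V}\ \min_{i}\ \sigma_i(y_i-a_i)
 =\dist(a,\R^N\setminus\V)-\dist(a,\V),\qquad a\in\R^N,
\end{equation}
with distances in the maximum norm. The inner problems are Pascoletti--Serafini
scalarizations over orthants. It follows that the cone condition of \cite{MXZ25}
holds with infinite radius and an aperture depending only on $N$, and we show
that this aperture cannot be improved.

The growth of the costs determines the finer geometry. For costs $|v|^q/q$, the
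set value is convex if $q>2$. If $q=2$, it is convex after each payoff is replaced
by a suitable exponential utility, even though the players are risk neutral. If
$q<2$ and each player controls a state of her own, it is closed under lowering
any payoff down to that player's worst equilibrium payoff. We also prove
converses. Up to Hausdorff limits, these are the only restrictions when $q>2$,
when $q=2$ with diagonal control matrices, and when $q<2$ with two players and
private states. To our knowledge, these are the first results on the shape of
set values of such games with unbounded controls.

The main step is to replace the public coin by a short \textsl{contest}, whose
score is the observed state net of the prescribed efforts. This decouples the
players' problems into $N$ scalar equations. Netting out anticipated effort is an
idea familiar from [Holmstr\"om, 1999] \cite{H99} and \cite{S07}. Curves generated
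by two-valued terminal data also appear in [Wang, 2026] \cite{W26}, on the
solvability of the quadratic BSDE system of a two-player game. The geometric step
from monotone paths to orthants belongs to approximation theory, where closed
monotone path-connected sets are known to be the \textsl{suns} of the maximum norm
([Berens--Hetzelt, 1984] \cite{BH84}; see also [Alimov--Tsar'kov, 2016]
\cite{AT16}). We include its short proof. The converse for $q=2$ uses a jointly
convex function vanishing on the diagonal, a device from the theory of
martingales on manifolds ([Kendall, 1990] \cite{K90}).

Section \ref{sec:2} sets up the game. Section \ref{sec:3} constructs the contests,
and Section \ref{sec:4} proves the main theorem. Section \ref{sec:5} treats power
costs and the converses. Section \ref{sec:6} discusses sharpness and games with
many players, and Section \ref{sec:7} concludes.

\section{Preliminaries}\label{sec:2}

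We write $|\cdot|$ for the Euclidean norm, $\ee_l$ for the standard basis vectors,
and $\one=(1,\dots,1)$. The supremum norm of a function is $\|\cdot\|$. In the
payoff space $\R^N$, distances, diameters, and Hausdorff limits refer to the
maximum norm $|\cdot|_\infty$, and inequalities are coordinatewise. For a unit
vector $\nu$ and $\eta\in(0,1]$, the circular cone with orient $\nu$ is
$K_\nu(\eta)=\{\beta\in\R^N:(1-\eta)|\beta|\le\ip{\beta}{\nu}\}$.

\begin{definition}\label{def:1}
Let $D\subset\R^N$ be closed.

(i) $D$ satisfies the $(r,\eta)$-exterior cone condition of \cite{MXZ25}, where
$r\in(0,\infty]$, if for every $y\in\pd D$ there is a unit vector $\nu$ such that
no $y'\in D$ with $|y'-y|\le r$ lies in $y+\Int K_\nu(\eta)$.

(ii) $D$ is monotone path-connected if any two of its points are joined by a
continuous path in $D$ along which every coordinate is nondecreasing or
nonincreasing.
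\end{definition}

Let $X$ be the canonical process on the space of continuous paths
$[0,T]\to\R^d$ starting at $0$, with natural filtration $(\mathcal F_t)$. Player
$i\in\{1,\dots,N\}$ chooses an ordinary action $u_i$ in a nonempty Borel subset
$U_i$ of a Euclidean space, and an \textsl{effort} $v_i\in\R^{d_i}$. A control
$\alpha_i=(u_i,v_i)$ is a progressively measurable functional of $X$ such that
$v_i$ is bounded, by a constant that may depend on the control. For a profile
$\alpha=(\alpha_1,\dots,\alpha_N)$, Girsanov's theorem gives a unique law
$\PP^\alpha$ under which
\begin{equation}\label{2.1}
 \dd X_t=\Big(b(t,X_t,\alpha_t)+\sum_{j=1}^N B_jv_{j,t}\Big)\dd t+\dd W^\alpha_t,
\end{equation}
where $W^\alpha$ is a Brownian motion and $B_j\in\R^{d\times d_j}$. Player $i$
maximizes
\begin{equation}\label{2.2}
 J_i(\alpha)=\E^\alpha\Big[g_i(X_T)+\int_0^T\big(f_i(t,X_t,\alpha_t)-c_i(v_{i,t})\big)\dd t\Big].
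\end{equation}
Without the efforts, this is the model of \cite{QZ24}. The following assumption
is in force throughout.

\begin{assumption}\label{as:1}
(i) The functions $b,f,g$ are Borel and bounded. They are uniformly continuous in
$(t,x)$, uniformly over the actions and efforts.

(ii) Each $c_i:\R^{d_i}\to[0,\infty)$ is convex, $c_i(0)=0$, and
$c_i(v)/|v|\to\infty$ as $|v|\to\infty$. Moreover,
$c_i(-v)\le n(1+c_i(v))^n$ for some integer $n$ and all $v$.
\end{assumption}

The last inequality holds whenever $c_i$ is even or has polynomial growth. By
superlinearity, for every $\kappa>0$ there is $C_\kappa$ with
\begin{equation}\label{2.3}
 |v|\le\kappa c_i(v)+C_\kappa,\qquad v\in\R^{d_i}.
\end{equation}
Put $\bar J_i(\alpha)=\sup_{\alpha_i'}J_i(\alpha_i',\alpha_{-i})$ and
$C_0=\max_i(\|g_i\|+T\|f_i\|)$. Since zero effort is free,
$|\bar J_i|\le C_0$. A control with payoff at least $-C_0$ has expected total
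effort cost at most $2C_0$, and only such controls matter in $\bar J_i$.

\begin{definition}\label{def:2}
A profile $\alpha$ $\eps$-supports $y\in\R^N$ if
$y_i-\eps\le J_i(\alpha)\le\bar J_i(\alpha)\le y_i+\eps$ for all $i$. The set
value $\V$ consists of the points that are $\eps$-supported for every $\eps>0$.
\end{definition}

Thus $\V$ is the set of limits of payoffs of $\eps$-Nash equilibria as
$\eps\to0$, as in \cite{FRZ22,QZ24}. If $y^n\to y$ and $y^n$ is
$\eps_n$-supported with $\eps_n\to0$, then $y\in\V$. In particular, $\V$ is a
compact, possibly empty, subset of $[-C_0,C_0]^N$.

\section{Replacing randomization by contests}\label{sec:3}

Let $y^0,y^1\in\V$. We want to choose between them according to the sign of a
score that moves with the state during a short time. Each player will push the
score toward the outcome she prefers, so the resulting payoff is in general off
the segment $[y^0,y^1]$. We subtract all prescribed efforts from the score. A
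player then faces a problem in which the others do not appear, and her value is
monotone in the initial score. A second phase reverses the prescribed efforts, so
that no deviator can use the others to displace the state. The selected
equilibrium is played afterwards.

Fix a unit vector $\mu\in\R^d$ and put $w_i=B_i^\intercal\mu$. The first lemma
provides the feedback rules.

\begin{lemma}\label{lem:1}
Let $L,\delta,\eps_0>0$.

(i) There is a Lipschitz map $m_i:\R\to\R^{d_i}$ with $m_i(0)=0$, bounded by a
constant independent of $\eps_0$, such that $k_i:=c_i\circ m_i$ satisfies
\begin{equation}\label{3.1}
 k_i(z)+z\ip{w_i}{v-m_i(z)}-c_i(v)\le\eps_0,\qquad |z|\le L,\ v\in\R^{d_i}.
\end{equation}
If $c_i(v)=|v|^{q_i}/q_i$ and $p_i=q_i/(q_i-1)$, we may and do also require that
\begin{equation}\label{3.2}
 \big|k_i(z)-|zw_i|^{p_i}/q_i\big|\le\eps_0,\qquad |z|\le L.
\end{equation}

(ii) For $\phi_i\in C_{\rm b}^\infty(\R)$ with $|\phi_i'|\le L$, the equation
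\begin{equation}\label{3.3}
 \pd_t\psi_i+\tfrac12\pd_{ss}\psi_i=k_i(\pd_s\psi_i)\quad\text{on }[0,\delta]\times\R,
 \qquad \psi_i(\delta,\cdot)=\phi_i,
\end{equation}
has a solution in $C^{1,2}_{\rm b}$, with $\inf\phi_i\le\psi_i\le\sup\phi_i$ and
$|\pd_s\psi_i|\le L$. If $\phi_i$ is monotone, then $\psi_i(0,\cdot)$ is monotone
and has the same limits at $\pm\infty$.
\end{lemma}

\begin{proof}
(i) For $|z|\le L$, the concave function $v\mapsto z\ip{w_i}{v}-c_i(v)$ has
maximizers, and by (\ref{2.3}) they all lie in a ball of some radius $R$. Choose
one at each node of a grid of $[-L,L]$ with mesh $\kappa$, taking $v=0$ at $z=0$.
Interpolate linearly, and extend by constants outside $[-L,L]$. For $z$ in a
cell, the maximizers at both ends of the cell are $2\kappa R|w_i|$-optimal at $z$.
By concavity so is $m_i(z)$, which gives (\ref{3.1}) for small $\kappa$. For power
costs the maximizer is continuous in $z$ and has cost $|zw_i|^{p_i}/q_i$, which
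gives (\ref{3.2}).

(ii) The function $k_i$ is bounded and Lipschitz, so existence and comparison
follow from the standard theory of semilinear heat equations \cite{LSU68}.
Constants solve the equation because $k_i(0)=0$. Comparison with constants and
with the translates $\psi_i(t,\cdot+s')+\mathrm{const}$ gives the bounds and the
monotonicity. Finally, $k_i(\pd_s\psi_i)$ is a bounded multiple of $\pd_s\psi_i$.
Hence $\psi_i(0,s)$ is the expectation of $\phi_i$ at time $\delta$ for a Brownian
motion with bounded drift started at $s$, and the limits follow.
\end{proof}

Next we show that an approximate equilibrium can be started slightly late and
slightly displaced. For $\tau\in[0,T)$ and $x\in\R^d$, the
\textsl{$(\tau,x)$-game} is the game on $[0,T-\tau]$ with data
$b(\tau+\cdot,x+\cdot,\cdot)$, $f(\tau+\cdot,x+\cdot,\cdot)$, and $g(x+\cdot)$. We
denote its payoffs by $J^{\tau,x}$.

\begin{lemma}\label{lem:2}
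If $\alpha$ $\eps$-supports $y$, then there is $\rho\in(0,T)$ such that the
restriction of $\alpha$ to $[0,T-\tau]$ $2\eps$-supports $y$ in the
$(\tau,x)$-game whenever $\tau\le\rho$ and $|x|\le\rho$.
\end{lemma}

\begin{proof}
Fix $i$ and $K>0$. Consider the profiles $\alpha'$ such that
$\int_0^Tc_i(v'_{i,t})\dd t\le K$ and all efforts are bounded by $K$ on
$(T-\tau,T]$. We claim that, uniformly over these profiles,
\begin{equation}\label{3.4}
 J_i^{\tau,x}(\alpha')-J_i(\alpha')\to0\qquad\text{as }(\tau,x)\to0.
\end{equation}
On $[0,T-\tau]$, the drifts in the two games differ only through $b$, so their
difference tends to $0$ uniformly. By Girsanov's theorem and Pinsker's inequality,
so does the total variation distance between the two laws. The payoff functional
is bounded by $C_0+K$, so we may compute $J_i^{\tau,x}(\alpha')$ under
$\PP^{\alpha'}$ with a vanishing error. The drift on $(T-\tau,T]$ is uniformly
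bounded, so $\E^{\alpha'}|X_T-X_{T-\tau}|\to0$ uniformly. The boundedness and
uniform continuity of $f$ and $g$ now give (\ref{3.4}).

For large $K$, (\ref{3.4}) applies to $\alpha$ itself. Next take a deviation of
player $i$ in the $(\tau,x)$-game with expected cost at most $2C_0$. Set its effort
to zero once the accumulated cost reaches $K$, and extend it with zero effort
after $T-\tau$. The cost reaches $K$ with probability at most $2C_0/K$, so the
payoff drops by at most $4C_0^2/K$. Applying (\ref{3.4}) to the modified profile,
we get
\[
 \limsup_{(\tau,x)\to0}\bar J_i^{\tau,x}(\alpha)\le\bar J_i(\alpha)+4C_0^2/K.
\]
It remains to let $K\to\infty$.
\end{proof}

We now define the contest between $y^0,y^1\in\V$. Fix a smooth nondecreasing
function $\chi$ with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. For
$\eps,\delta>0$ put
\begin{equation}\label{3.5}
 \phi_i(s)=
 \begin{cases}
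 y_i^0+(y_i^1-y_i^0)\,\chi\big(s/(\eps\sqrt\delta)\big),&\text{if }y_i^1\ge y_i^0,\\
 y_i^1+(y_i^0-y_i^1)\,\chi\big(-s/(\eps\sqrt\delta)\big),&\text{if }y_i^1<y_i^0.
 \end{cases}
\end{equation}
Let $\iota(s)=1$ for $s>0$ and $\iota(s)=0$ otherwise. Then
\begin{equation}\label{3.6}
 \phi_i(s)\ge y_i^{\iota(s)}\ \text{ for all }s,\qquad
 \text{with equality if }|s|\ge\eps\sqrt\delta.
\end{equation}
The smoothing depends on the player, so that it overestimates every player's
prize. Apply Lemma \ref{lem:1} with $\eps_0=1$ and
$L=(1+2C_0)\|\chi'\|/(\eps\sqrt\delta)$, and write
$\psi=\psi^{\eps,\delta}=(\psi_1,\dots,\psi_N)$. Note that $L\delta\to0$ as
$\delta\to0$ with $\eps$ fixed.

\begin{lemma}\label{lem:3}
For every $\eps>0$ and all sufficiently small $\delta$, each point
$\psi^{\eps,\delta}(0,s)$, $s\in\R$, is $(5+2C_0)\eps$-supported.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We construct the profile. Let $\alpha^0,\alpha^1$
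$\eps$-support $y^0,y^1$, and let $\rho$ be given by Lemma \ref{lem:2} for both.
Let $C_1\ge C_0$ bound the absolute payoffs of $\alpha^0,\alpha^1$ in all
$(\tau,x)$-games. Choose first $\kappa$ and then $\tau\in(0,\rho]$ so small that,
for all $i$,
\begin{equation}\label{3.7}
 \tau\|f_i\|\le\eps,\qquad
 \frac{2C_1}{\rho}\Big(\tau\|b\|+\sqrt{d\tau}+|B_i|(2C_0\kappa+C_\kappa\tau)\Big)\le\eps.
\end{equation}
Let $\delta<\tau/2$. Define the score and the prescribed efforts on $[0,\delta]$ by
\begin{equation}\label{3.8}
 S_t=s+\ip{\mu}{X_t}-\int_0^t\sum_j\ip{w_j}{v^*_{j,t'}}\dd t',\qquad
 v^*_{j,t}=m_j\big(\pd_s\psi_j(t,S_t)\big).
\end{equation}
This equation is Lipschitz in $S$ and is solved path by path. On $(\delta,\tau]$
let $v_j^*=-R_j/(\tau-\delta)$, where $R_j=\int_0^\delta v^*_{j,t}\dd t$. The
ordinary actions on $[0,\tau]$ are arbitrary constants. After time $\tau$, the
players apply $\alpha^{\iota(S_\delta)}$ to the path $X_{\tau+\cdot}-X_\tau$. This
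defines an admissible profile $\alpha^*$.

Fix $i$. Let $\alpha$ be either $\alpha^*$, or a profile in which only player $i$
deviates from $\alpha^*$, with expected cost at most $2C_0$. Since
$\int_0^\tau v^*_{j,t}\dd t=0$ on every path, the prescribed efforts do not
contribute to $X_\tau$. By (\ref{2.1}), (\ref{2.3}), (\ref{3.7}), and Markov's
inequality,
\begin{equation}\label{3.9}
 2C_1\PP^\alpha(|X_\tau|>\rho)\le\eps.
\end{equation}
With $Z_t=\pd_s\psi_i(t,S_t)$, It\^o's formula and (\ref{3.3}) give, on
$[0,\delta]$,
\begin{equation}\label{3.10}
 \dd\psi_i(t,S_t)=\big(k_i(Z_t)+Z_t\ip{w_i}{v_{i,t}-m_i(Z_t)}+Z_t\ip{\mu}{b}\big)\dd t
 +Z_t\ip{\mu}{\dd W^\alpha_t}.
\end{equation}

\textbf{Step 2.} We bound the payoff of a deviation. Conditionally on
$\mathcal F_\tau$, player $i$ faces $\alpha_{-i}^{\iota(S_\delta)}$ in the
$(\tau,X_\tau)$-game. Her continuation payoff is at most
$y_i^{\iota(S_\delta)}+2\eps$ if $|X_\tau|\le\rho$, and at most $C_0$ in any case.
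Using (\ref{3.7}), (\ref{3.9}), and (\ref{3.6}), and then (\ref{3.10}) and
(\ref{3.1}), we obtain
\[
 J_i(\alpha)\le\E^\alpha\Big[\phi_i(S_\delta)-\int_0^\delta c_i(v_{i,t})\dd t\Big]+4\eps
 \le\psi_i(0,s)+(1+L\|b\|)\delta+4\eps.
\]
Thus $\bar J_i(\alpha^*)\le\psi_i(0,s)+5\eps$ for small $\delta$, uniformly in $s$.

\textbf{Step 3.} We bound $J_i(\alpha^*)$ from below, working under
$\PP^{\alpha^*}$. Let
\[
 \Lambda=\int_0^\delta c_i(v^*_{i,t})\dd t,\qquad
 \Lambda'=(\tau-\delta)\,c_i\big(-R_i/(\tau-\delta)\big)
\]
be the costs of the two phases. We first show that $\E\Lambda'\to0$ as
$\delta\to0$, uniformly in $s$. For small $\delta$, (\ref{3.10}) gives
\[
 \E\Big[\int_t^\delta c_i(v^*_{i,t'})\dd t'\,\Big|\,\mathcal F_t\Big]\le2C_0+1,
 \qquad t\le\delta.
\]
Writing $\Lambda^n$ as an iterated integral, we deduce that
$\E\Lambda^n\le n!(2C_0+1)^n$ for all $n$. By (\ref{2.3}),
$\E|R_i|\le\kappa'(2C_0+1)+C_{\kappa'}\delta$ for every $\kappa'>0$, so
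$\Lambda'\to0$ in probability, uniformly in $s$. Since $c_i(0)=0$ and
$\delta\le\tau-\delta$, Jensen's inequality gives
$c_i(R_i/(\tau-\delta))\le2\Lambda/\tau$. By Assumption \ref{as:1}(ii), $\Lambda'$
is then bounded in $L^2$, uniformly in $\delta$ and $s$. Hence $\E\Lambda'\to0$
uniformly in $s$.

Next, $|S_\delta-s-\ip{\mu}{W^{\alpha^*}_\delta}|\le\|b\|\delta$, so the event
$|S_\delta|<\eps\sqrt\delta$ has probability at most $\eps+\|b\|\sqrt\delta$. The
continuation payoff is at least $y_i^{\iota(S_\delta)}-2\eps$ if
$|X_\tau|\le\rho$, and at least $-C_1$ in any case. Therefore, by (\ref{3.7}),
(\ref{3.9}), (\ref{3.6}), and (\ref{3.10}),
\begin{align*}
 J_i(\alpha^*)&\ge\E\big[y_i^{\iota(S_\delta)}-\Lambda-\Lambda'\big]-4\eps\\
 &\ge\psi_i(0,s)-L\|b\|\delta-2C_0\big(\eps+\|b\|\sqrt\delta\big)-\E\Lambda'-4\eps.
\end{align*}
For small $\delta$ this is at least $\psi_i(0,s)-(5+2C_0)\eps$, for every $s$.
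\end{proof}

\section{Boundary characterization for set values}\label{sec:4}

For a base $a\in\R^N$ and signs $\sigma\in\{-1,1\}^N$, consider the value functions
\begin{equation}\label{4.1}
 V_\sigma(a)=\max_{y\in\V}\min_i\sigma_i(y_i-a_i),\qquad
 \Phi(a)=\min_\sigma V_\sigma(a).
\end{equation}
Here $V_\sigma(a)$ is the largest $t$ for which the closed orthant with signs
$\sigma$ and vertex $a+t\sigma$ meets $\V$, which is the Pascoletti--Serafini
problem for that orthant. We also put
\begin{equation}\label{4.2}
 \eta_N=1-\sqrt{1-1/N},\qquad
 H_{a,\nu}(y)=\ip{y-a}{\nu}-\sqrt{N-1}\,\sqrt{|y-a|^2-\ip{y-a}{\nu}^2}.
\end{equation}
The cone $K_\nu(\eta_N)$ has half-angle $\arcsin(1/\sqrt N)$, and $H_{a,\nu}$ is
the scalarization function of \cite[\S4.2]{MXZ25} for $\eta=\eta_N$. We can now
state the main result.

\begin{theorem}\label{thm:1}
Let Assumption \ref{as:1} hold and suppose that $\V\ne\emptyset$.

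(i) $\V$ is monotone path-connected.

(ii) The representation (\ref{1.1}) holds. In particular, $\V=\{\Phi\ge0\}$ and
$\pd\V=\{\Phi=0\}$.

(iii) $\V$ satisfies the $(\infty,\eta_N)$-exterior cone condition, and
\begin{equation}\label{4.3}
 \pd\V=\bigcup_{\sigma\in\{-1,1\}^N}\ \bigcup_{a\in\R^N}\
 \operatorname*{arg\,max}_{y\in\V}H_{a,\sigma/\sqrt N}(y).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1.} Let $y^0\ne y^1$ belong to $\V$. Take $\eps_n\to0$, and choose
$\delta_n$ according to Lemma \ref{lem:3}. By Lemma \ref{lem:1}(ii), the curve
$s\mapsto\psi^{\eps_n,\delta_n}(0,s)$ extends to a monotone path on
$[-\infty,\infty]$ from $y^0$ to $y^1$. A point of a monotone path is determined
by its $\ell^1$-distance from the starting point. With this distance as parameter,
the paths become $\ell^1$-isometries of the same compact interval. By the
Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a monotone path
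from $y^0$ to $y^1$. By Lemma \ref{lem:3}, the limit lies in $\V$. This proves (i).

\textbf{Step 2.} We show that, for $t\ge0$,
\begin{equation}\label{4.4}
 \Phi(a)\ge-t\quad\Longleftrightarrow\quad\dist(a,\V)\le t.
\end{equation}
The implication from right to left is clear. Suppose that $\Phi(a)\ge-t$. We claim
that, for each $k=0,\dots,N$ and each $\sigma$, there is $y\in\V$ with
\[
 |y_i-a_i|\le t\ \text{ for }i\le k,\qquad
 \sigma_i(y_i-a_i)\ge-t\ \text{ for }i>k.
\]
For $k=0$ this is the hypothesis. Given the claim for $k$, take the two points
corresponding to $\sigma_{k+1}=\pm1$, with the other signs fixed, and join them by
a monotone path in $\V$. Each constraint with $i\ne k+1$ confines $y_i$ to an
interval, so it holds along the whole path. The quantity $y_{k+1}-a_{k+1}$ is at
least $-t$ at one end and at most $t$ at the other, so it lies in $[-t,t]$
somewhere. This proves the claim for $k+1$, and $k=N$ gives (\ref{4.4}).

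In particular, $\V=\{\Phi\ge0\}$. The function $\Phi$ is $1$-Lipschitz for
$|\cdot|_\infty$, so $\Phi(a)\ge t\ge0$ implies $a+[-t,t]^N\subset\V$. Conversely,
this inclusion implies $\Phi(a)\ge t$, by taking $y=a+t\sigma$ in (\ref{4.1}).
Together with (\ref{4.4}), this proves (ii).

\textbf{Step 3.} Let $y\in\pd\V$. By (ii), $V_\sigma(y)=0$ for some $\sigma$. Put
$\nu=\sigma/\sqrt N$. For any $y'\in\V$, the vector $\beta=y'-y$ has a coordinate
with $\sigma_i\beta_i\le0$. The Cauchy--Schwarz inequality in the other $N-1$
coordinates gives $\ip{\beta}{\nu}\le(1-\eta_N)|\beta|$. This is the cone
condition.

The function $H_{y,\nu}$ is positive exactly on $y+\Int K_\nu(\eta_N)$ and vanishes
at $y$. Hence $y$ maximizes it over $\V$. Conversely,
$H_{a,\nu}(y+t\nu)=H_{a,\nu}(y)+t$, so no maximizer is an interior point. This
proves (\ref{4.3}).
\end{proof}

\begin{remark}\label{rem:1}
Each $V_\sigma(a)$ is $1$-Lipschitz in $\V$ for the Hausdorff distance, and
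$|\Phi(a)|=\dist(a,\pd\V)$. The Hausdorff distance between the boundaries of two
set values is therefore at most the distance between the sets themselves, a
property that general compact sets lack. Also, a closed monotone path-connected
set is M-connected for the maximum norm in the sense of [Brown, 1988]
\cite{B88}, and such sets are $n$-connected for every $n$ \cite[Thm.~1]{B88}.
Thus a set value has no holes of any dimension. \qed
\end{remark}

\section{Further analysis for power costs}\label{sec:5}

In this section $c_i(v)=|v|^{q_i}/q_i$ with $q_i>1$, and $p_i=q_i/(q_i-1)$. We say
that the game has \textsl{private states} if $d=N$, $d_i=1$, and $B_i=\ee_i$. The
bounded data $b,f,g$ may still couple the players in any way.

\subsection{Hidden convexity}\label{sec:5.1}

For $\lambda\in(0,1)$ and $\gamma\in(0,\infty)$, define the mean of two real
numbers
\[
 M_\gamma^\lambda(x,x')=-\frac1\gamma\log\big((1-\lambda)e^{-\gamma x}+\lambda e^{-\gamma x'}\big).
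\]
It extends continuously to $\gamma\in[0,\infty]$, with
$M_0^\lambda=(1-\lambda)x+\lambda x'$ and $M_\infty^\lambda=\min\{x,x'\}$.

\begin{definition}\label{def:3}
For $\gamma\in[0,\infty]^N$, a set $D\subset\R^N$ is $\gamma$-convex if
$\big(M_{\gamma_i}^\lambda(y_i^0,y_i^1)\big)_{i\le N}\in D$ for all $y^0,y^1\in D$
and $\lambda\in(0,1)$.
\end{definition}

For finite $\gamma$, this means that $D$ is convex in the
\textsl{$\gamma$-coordinates} $\Psi_{\gamma_i}(y_i)$, where
$\Psi_\gamma(x)=(1-e^{-\gamma x})/\gamma$ and $\Psi_0(x)=x$. For a unit vector
$\mu\in\R^d$, put
\begin{equation}\label{5.1}
 \gamma_i(\mu)=
 \begin{cases}
 0,&\text{if }q_i>2\text{ or }B_i^\intercal\mu=0,\\
 |B_i^\intercal\mu|^2,&\text{if }q_i=2,\\
 \infty,&\text{if }q_i<2\text{ and }B_i^\intercal\mu\ne0.
 \end{cases}
\end{equation}

\begin{theorem}\label{thm:2}
The set value is $\gamma(\mu)$-convex for every unit vector $\mu\in\R^d$.
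\end{theorem}

\begin{proof}
Let $y^0,y^1\in\V$ and $\lambda\in(0,1)$. Let $W$ be a scalar Brownian motion, and
choose $s_0$ with $\PP(s_0+W_1>0)=\lambda$. In Lemma \ref{lem:3}, let
$\eps\to0$ and $\delta=\delta(\eps)\to0$, and take $s=s_0\sqrt\delta$. It suffices
to show that $\psi_i(0,s)\to M^\lambda_{\gamma_i(\mu)}(y_i^0,y_i^1)$ for each $i$.

By (\ref{3.6}), the bounded variables $\phi_i(s+W_\delta)$ converge in law to the
variable equal to $y_i^1$ with probability $\lambda$ and to $y_i^0$ otherwise.
Suppose that $0<\gamma<\gamma_i(\mu)$. By (\ref{3.2}),
$k_i(z)\ge\gamma z^2/2-C$ for $|z|\le L$, with $C$ independent of $\eps$ and
$\delta$. By (\ref{3.3}), the process $e^{-\gamma\psi_i(t,s+W_t)}$ has drift
\[
 \gamma e^{-\gamma\psi_i}\big(\tfrac\gamma2(\pd_s\psi_i)^2-k_i(\pd_s\psi_i)\big)
 \le\gamma Ce^{-\gamma\psi_i}.
\]
Hence
\[
 \psi_i(0,s)\le-\frac1\gamma\log\E e^{-\gamma\phi_i(s+W_\delta)}+C\delta
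 \longrightarrow M_\gamma^\lambda(y_i^0,y_i^1).
\]
If $\gamma_i(\mu)<\gamma<\infty$, then $k_i(z)\le\gamma z^2/2+C$, and in the same
way $\liminf\psi_i(0,s)\ge M_\gamma^\lambda(y_i^0,y_i^1)$. In addition, we always
have
\[
 \min\{y_i^0,y_i^1\}\le\psi_i(0,s)\le\E\phi_i(s+W_\delta),
\]
where the second inequality uses $k_i\ge0$. These supply the missing bound when
$\gamma_i(\mu)$ is $\infty$ or $0$. Letting $\gamma\to\gamma_i(\mu)$ completes the
proof.
\end{proof}

For a nonempty compact set $D$, let $\underline y_i=\min_{y\in D}y_i$. We call $D$
\textsl{comprehensive} if $\underline y\le y'\le y$ and $y\in D$ imply $y'\in D$.

\begin{corollary}\label{cor:1}
Suppose that $\V\ne\emptyset$.

(i) If all $q_i>2$, or if $B_i^\intercal\mu=0$ for some unit vector $\mu$ and all
$i$, then $\V$ is convex.

(ii) If all $q_i\ge2$, then for any fixed unit vector $\mu$, the boundary $\pd\V$
is the set of all maximizers over $\V$ of the functions
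$\sum_i\theta_i\Psi_{\gamma_i(\mu)}(y_i)$, $\theta\in\R^N\setminus\{0\}$.

(iii) If all $q_i<2$ and the states are private, then $\V$ is comprehensive, and
its sections by the hyperplanes $\{y_j=\mathrm{const}\}$ are convex.
\end{corollary}

\begin{proof}
In (i) we have $\gamma(\mu)=0$. Part (ii) is the supporting hyperplane theorem in
the $\gamma(\mu)$-coordinates. For (iii), take $\mu=\ee_j$. The corresponding mean
is the minimum in coordinate $j$ and the arithmetic mean in the others, so the
sections are convex. Now let $y^0\in\V$, and choose $y^1\in\V$ with
$y^1_j=\underline y_j$. Letting $\lambda\to0$, we see that $\V$ contains the point
obtained from $y^0$ by replacing $y_j^0$ with $\underline y_j$. The only monotone
path from this point to $y^0$ is a segment, which lies in $\V$ by Theorem
\ref{thm:1}. Applying this to one coordinate at a time shows that $\V$ is
comprehensive.
\end{proof}

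\subsection{Which sets are set values}\label{sec:5.2}

Fix $N\ge2$, the matrices $B_i$, and the exponents $q_i$. Let $\mathscr V$ be the
Hausdorff closure of the family of all nonempty set values obtained as $T$, $U_i$,
$b$, $f$, and $g$ vary. To identify $\mathscr V$, we need a separating function
that is convex in several coordinate systems at once.

\begin{lemma}\label{lem:4}
Let $\gamma^1,\dots,\gamma^d\in[0,\infty)^N$, and let $D$ be nonempty, compact, and
$\gamma^l$-convex for every $l$. Let $y\notin D$ and let $Q\subset\R^N$ be bounded.
Then there is $F\in C^2(\R^N)$ such that $F(y)>\max_DF$ and
\begin{equation}\label{5.2}
 \sum_{i,j}\pd_{ij}F\,\xi_i\xi_j+\sum_i\gamma_i^l\,\pd_iF\,\xi_i^2\ge0
 \quad\text{on }Q,\qquad\xi\in\R^N,\ l\le d.
\end{equation}
\end{lemma}

\begin{proof}
Since $\Psi_\gamma''=-\gamma\Psi_\gamma'$, inequality (\ref{5.2}) on a box
expresses convexity in the $\gamma^l$-coordinates. Let
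$\bar\gamma=\max_{i,l}\gamma_i^l$, and let $I$ be a compact interval such that the
interior of $I^N$ contains $y$, $D$, and the closure of $Q$. For $\kappa>0$ and
an even integer $n\ge2$, put
\[
 \varphi(x,x')=(x-x')^ne^{n\theta(x)},\qquad\theta(x)=\kappa e^{(\bar\gamma+1)x}.
\]
We claim that $\kappa$ and $n$ can be chosen so that $\varphi$ is convex on $I^2$
as a function of $(\Psi_\gamma(x),\Psi_\gamma(x'))$, for every
$\gamma\in[0,\bar\gamma]$. Let $x\ne x'$, take a direction $(\xi,\xi')$, and put
$\zeta=(\xi-\xi')/(x-x')$. The quadratic form in (\ref{5.2}) for $\varphi$,
divided by $n\varphi$, equals
\begin{equation}\label{5.3}
 n(\zeta+\theta'\xi)^2-\zeta^2+\theta''\xi^2
 +\gamma\big(2\zeta\xi-(x-x')\zeta^2+\theta'\xi^2\big).
\end{equation}
On the line $\zeta=-\theta'\xi$, this is
\[
 \big(\theta''-\gamma\theta'-(1+\gamma(x-x'))\theta'^2\big)\xi^2
 \ge\theta'\big(1-(1+\bar\gamma|I|)\theta'\big)\xi^2.
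\]
For small $\kappa$, the last coefficient is positive on $I$. The set of
$(x,x',\gamma,\zeta,\xi)$ with $x,x'\in I$, $\gamma\in[0,\bar\gamma]$, and
$\zeta^2+\xi^2=1$ is compact, so (\ref{5.3}) is positive on it for large $n$. The
convexity inequality extends to $x=x'$ by continuity, and the claim follows.

Now put $F_0(x)=\min_{x'\in D}\sum_i\varphi(x_i,x_i')$ for $x\in\R^N$. This
function is continuous and nonnegative, and it vanishes exactly on $D$. In the
$\gamma^l$-coordinates on $I^N$, it is the partial minimum of a jointly convex
function over a convex set, so it is convex. Translations are affine maps in each
of these coordinate systems. A mollification of $F_0$ with sufficiently small
support is therefore convex in each of them on a box around $Q$, and it has the
required properties.
\end{proof}

\begin{theorem}\label{thm:3}
Let $D\subset\R^N$ be nonempty and compact.

(i) If all $q_i>2$, then $D\in\mathscr V$ if and only if $D$ is convex.

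(ii) If all $q_i=2$ and all $B_iB_i^\intercal$ are diagonal, then $D\in\mathscr V$
if and only if $D$ is $\gamma(\ee_l)$-convex for $l=1,\dots,d$.

(iii) If $N=2$, the states are private, and $q_1,q_2<2$, then $D\in\mathscr V$ if
and only if $D$ is comprehensive.
\end{theorem}

\begin{proof}
The three properties pass to Hausdorff limits, so necessity follows from Theorem
\ref{thm:2} and Corollary \ref{cor:1}. For sufficiency, fix $\rho>0$. We construct
a game whose set value is within Hausdorff distance $2\rho$ of $D$.

\textbf{Step 1.} In each case $D$ is path-connected. Take a path in $D$ through a
finite net, smooth it, and slow it down. This gives $\ell>0$ and a smooth curve
$G:\R\to\R^N$, constant on $(-\infty,0]$ and on $[\ell,\infty)$, such that
$|G_i'|\le1$ and $G(\R)$ is within Hausdorff distance $\rho$ of $D$. We use Lemma
\ref{lem:1} with $\mu=\ee_1$ and $L=1$. Let $R$ bound $\sum_j|w_j|\,\|m_j\|$,
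independently of $\eps_0$. For $T\le1$, consider the game with
$U_i=[-R-\ell/T,R+\ell/T]$ and
\begin{equation}\label{5.4}
 b=u_1\ee_1,\qquad f_1=-|u_1-u_2|,\qquad f_i=-|u_i-u_1|\ \ (i\ge2),\qquad g(x)=G(x_1).
\end{equation}
Its constant $C_0$ is at most $C_2:=\max_i\|G_i\|+2(R+\ell)$. Below, $C$ denotes
constants independent of $T$, of the tolerances, and of the profiles considered.

\textbf{Step 2.} We show that every point of $D$ is close to $\V$. Let $\psi_i$
solve (\ref{3.3}) with $\delta=T$ and $\phi_i=G_i$. For $s\in[0,\ell]$, define
\[
 S_t=\ip{\ee_1}{X_t}+s\Big(1-\frac tT\Big),\qquad
 v^*_{j,t}=m_j\big(\pd_s\psi_j(t,S_t)\big),\qquad
 u^*_t=\frac sT-\sum_j\ip{w_j}{v^*_{j,t}},
\]
and let player $j$ use $(u^*,v_j^*)$. Then $S_0=s$ and $g(X_T)=G(S_T)$. If only
player $i$ deviates, $S$ has drift $u_1-u^*+\ip{w_i}{v_i-v_i^*}$. Moreover,
$(u_1-u^*)\pd_s\psi_i+f_i\le0$. For $i=1$ this holds because $|\pd_s\psi_1|\le1$,
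and for $i\ge2$ because $u_1=u^*$. By It\^o's formula and (\ref{3.1}), the
deviation yields at most $\psi_i(0,s)+\eps_0$, while compliance yields exactly
$\psi_i(0,s)$. Thus $\psi(0,s)$ is $\eps_0$-supported. Also,
\[
 |\psi_i(0,s)-G_i(s)|\le\sqrt T+T\|k_i\|\le C\sqrt T.
\]
Letting $\eps_0\to0$ along a subsequence, we find a point of $\V$ within
$C\sqrt T$ of $G(s)$. For small $T$, every point of $D$ is thus within $2\rho$ of
$\V$.

\textbf{Step 3.} We derive estimates valid for all approximate equilibria. Let
$y\in\V$, let $\alpha$ $\eps$-support $y$ with $\eps\le1$, and write
$\E=\E^\alpha$. A player $i\ge2$ can switch to $u_i=u_1$ without changing the law
of $X$. Since $f_1=f_2$, it follows that $\E\int_0^T|f_i|\dd t\le2\eps$ for all
$i$.

Let $Y_{i,t}$ be the essential supremum, over player $i$'s controls, of her
conditional payoff on $[t,T]$ against $\alpha_{-i}$. Then $Y_0=\bar J(\alpha)$,
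$Y_T=g(X_T)$, and $Y$ takes values in $Q=[-C_2,C_2]^N$. The martingale optimality
principle \cite{EK81} states that $Y_i$ has a c\`adl\`ag version in the completed
filtration, and that $Y_i$ plus the accumulated running payoff is a
supermartingale under every control of player $i$. The Doob--Meyer decomposition
and martingale representation under $\PP^\alpha$ give
\begin{equation}\label{5.5}
 \dd Y_i=\big(c_i(v_i)-f_i\big)\dd t-\dd A_i+\ip{Z_i}{\dd W^\alpha},\qquad
 \E A_{i,T}=\bar J_i(\alpha)-J_i(\alpha)\le2\eps,
\end{equation}
with $A_i$ predictable and nondecreasing from $0$. Put $\zeta_i=B_i^\intercal Z_i$.
Replace $v_i$ by a constant $v$ and keep $u_i$. The supermartingale property for
this control gives $(c_i(v_i)-c_i(v)+\ip{\zeta_i}{v-v_i})\dd t\le\dd A_i$. Taking
the supremum over rational $v$, we obtain
\begin{equation}\label{5.6}
 \E\int_0^T\Gamma_i\,\dd t\le2\eps,\qquad
 \Gamma_i:=\frac{|v_i|^{q_i}}{q_i}+\frac{|\zeta_i|^{p_i}}{p_i}-\ip{\zeta_i}{v_i}\ge0.
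\end{equation}
By Young's inequality,
\begin{equation}\label{5.7}
 |\zeta_i|^{p_i}\le C\big(\Gamma_i+c_i(v_i)\big),\qquad
 c_i(v_i)\le C\big(\Gamma_i+|\zeta_i|^{p_i}\big).
\end{equation}
Taking expectations in (\ref{5.5}) bounds the expected cost, and hence the
expected variation of the finite variation part of $Y_i$. It\^o's formula for
$Y_i^2$ and (\ref{5.7}) then give
\begin{equation}\label{5.8}
 \E\int_0^T\big(c_i(v_i)+|Z_i|^2+|\zeta_i|^{p_i}\big)\dd t\le C.
\end{equation}
Finally, let $F\in C^2(\R^N)$. In It\^o's formula for $F(Y)$, the terms coming
from $f$ and $A$, including the jumps, have total expected size at most $C_F\eps$,
because $F$ is Lipschitz on $Q$. Since $|Y_0-y|_\infty\le\eps$, after enlarging
$C_F$ we get
\begin{equation}\label{5.9}
 F(y)\le\max_{G(\R)}F-\E\int_0^T\Big(\sum_i\pd_iF(Y)c_i(v_i)
 +\frac12\sum_{i,j}\pd_{ij}F(Y)\ip{Z_i}{Z_j}\Big)\dd t+C_F\eps.
\end{equation}

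\textbf{Step 4.} We show that $\dist(y,D)\le2\rho$ for every $y\in\V$ if $T$ is
small.

In case (i), $p_i<2$. By (\ref{5.6})--(\ref{5.8}) and H\"older's inequality,
$\E\int_0^Tc_i(v_i)\dd t\le C\eps+CT^{1-p_i/2}$. Hence
$|y_i-\E g_i(X_T)|\le C\eps+CT^{1-p_i/2}$. As $D$ is convex, $\E g(X_T)$ is within
$\rho$ of $D$. It remains to let $\eps\to0$.

In case (ii), $\Gamma_i=|v_i-\zeta_i|^2/2$. By (\ref{5.6}) and (\ref{5.8}), we may
replace $c_i(v_i)$ in (\ref{5.9}) by
\[
 \frac12|\zeta_i|^2=\frac12\sum_l\gamma_i(\ee_l)Z_{il}^2,
\]
with an error of order $\sqrt\eps$. The means $M_\gamma^\lambda$ are $1$-Lipschitz
for the maximum norm, so $D'=D+[-\rho,\rho]^N$ is $\gamma(\ee_l)$-convex for every
$l$. It also contains $G(\R)$. If $y\notin D'$, take $F$ from Lemma \ref{lem:4} for
$D'$. The modified integrand is nonnegative, by (\ref{5.2}) with
$\xi=(Z_{il})_{i\le N}$, summed over $l$. Letting $\eps\to0$ gives
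$F(y)\le\max_{D'}F$, a contradiction. Thus $\V\subset D'$.

In case (iii), each player secures $\min G_i$ by matching the other's ordinary
action with zero effort. Hence $y\ge\underline y-\rho\one$, where $\underline y$ is
the least point of $D$. Suppose that no point of $G(\R)$ is $\ge y-\rho\one$, and
take
\[
 F(x)=\prod_{i=1}^2\big((x_i-y_i+\rho)^+\big)^3.
\]
Then $F=0$ on $G(\R)$, $F(y)=\rho^6$, and $\pd_iF,\pd_{ii}F\ge0$. As
$\zeta_i=Z_{ii}$, we have $|\ip{Z_1}{Z_2}|\le|\zeta_1||Z_2|+|\zeta_2||Z_1|$. Since
$p_i>2$, (\ref{5.8}) gives $\E\int_0^T|\zeta_i|^2\dd t\le CT^{1-2/p_i}$. Letting
$\eps\to0$ in (\ref{5.9}), we get $\rho^6\le C\max_iT^{1/2-1/p_i}$, with $C$
independent of $y\in Q$. This is false for small $T$. Therefore
$y\le y'+2\rho\one$ for some $y'\in D$. The point
$(y\wedge y')\vee\underline y$ belongs to $D$ and is within $2\rho$ of $y$.
\end{proof}

\begin{remark}\label{rem:2}
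Nonconvexity already occurs for two players with private states and quadratic
costs. There $\gamma(\ee_l)=\ee_l$. Consider the crescent
\[
 D=\{y\in[0,1]^2:\ e^{-y_1}+e^{-y_2}\ge1+e^{-1}\}.
\]
The function $-e^{-y_1}-e^{-y_2}$ is concave in the ordinary coordinates, so this
set is adapted to a common state ($d=1$, $B_i=1$), for which it belongs to
$\mathscr V$ and is not convex. A nonconvex member of $\mathscr V$ for private
states is given in the proof of Corollary \ref{cor:3} below. Since limits of
convex sets are convex, the games (\ref{5.4}) approximating these sets have
nonconvex set values. \qed
\end{remark}

\section{Discussion on sharpness and large games}\label{sec:6}

\subsection{Optimality of the aperture}

The cones in Theorem \ref{thm:1} become narrow as $N$ grows. This cannot be
avoided, even for quadratic costs and truncated cones.

\begin{corollary}\label{cor:2}
Let $N\ge2$, $r\in(0,\infty]$, and $\eta\in(\eta_N,1]$. There is a game with $d=1$
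and quadratic costs whose set value fails the $(r,\eta)$-exterior cone condition.
\end{corollary}

\begin{proof}
Suppose not. We first note that the cone condition passes to Hausdorff limits
$D_n\to D$ if the radius is halved. Indeed, every $y\in\pd D$ is a limit of points
$y^n\in\pd D_n$, because any ball around $y$ eventually meets both $D_n$ and its
complement. A limit of the corresponding orients then works at $y$.

Take $d=d_i=1$ and $B_i=\sqrt n$, so that $\gamma(\ee_1)=n\one$. By Theorem
\ref{thm:3}(ii), the set
\[
 D_n=\Big\{y\in[-1,1]^N:\ \sum_ie^{-ny_i}\ge N\Big\}
\]
is a limit of set values. As $n\to\infty$, it converges to
$D=\{y\in[-1,1]^N:\min_iy_i\le0\}$, which thus satisfies the
$(r/4,\eta)$-condition. At $0\in\pd D$, this forces some cone $\Int K_\nu(\eta)$ to
lie in the positive orthant. That cone contains the open ball with center $\nu$
and radius $\sqrt{\eta(2-\eta)}$. Hence $\nu_i^2\ge\eta(2-\eta)$ for all $i$, and
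summing over $i$ gives $\eta\le\eta_N$, a contradiction.
\end{proof}

\subsection{Many players with private states}

When each player controls only her own state, a score based on the average state
is hard for anyone to bias. This yields an analogue of the
Shapley--Folkman--Starr theorem ([Starr, 1969] \cite{S69}) for equilibrium payoffs.
No symmetry or mean field structure is needed.

\begin{corollary}\label{cor:3}
Suppose that the states are private, the costs are quadratic, and $\V$ is nonempty
with diameter $\Delta$. Then every point of the convex hull of $\V$ is within
$\Delta^2/(8N)$ of $\V$. Conversely, for every even $N$ there is such a game with
$\Delta\le3$ in which some point of the convex hull has distance at least
$1/(30N)$ from $\V$.
\end{corollary}

\begin{proof}
Write a point of the convex hull as $y=\E\xi$, where $\xi$ takes finitely many
values in $\V$. For $\mu=\one/\sqrt N$ we have $\gamma(\mu)=\one/N$. By Theorem
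\ref{thm:2}, the point with coordinates $y_i'=-N\log\E e^{-\xi_i/N}$ lies in $\V$.
Jensen's inequality and Hoeffding's lemma give
$0\le y_i-y_i'\le\Delta^2/(8N)$.

For the converse, choose $\sigma\in\{-1,1\}^N$ with $\sum_i\sigma_i=0$, and put
\[
 F(y)=\sum_iy_i+\frac18\Big(|y|^2-\frac{\ip{\sigma}{y}^2}{N-1/2}\Big),\qquad
 D=\Big\{y\in[-1,1]^N:\ F(y)\le-\frac1{16}\Big\}.
\]
On $[-1,1]^N$ we have $1/4\le\pd_lF\le7/4$. The Cauchy--Schwarz inequality gives
$\ip{\sigma}{\xi}^2\le(N-1/2)(|\xi|^2+\xi_l^2)$ for every $\xi\in\R^N$ and every
$l$. Hence $\sum_{i,j}\pd_{ij}F\xi_i\xi_j\ge-\xi_l^2/4$, and (\ref{5.2}) holds on
the cube with $\gamma^l=\ee_l$. Thus $D$ is $\gamma(\ee_l)$-convex for all $l$. It
contains $\pm\sigma$, since $F(\pm\sigma)=-N/(16N-8)$. On the other hand,
$F(0)=0$, so $\dist(0,D)\ge1/(28N)$. By Theorem \ref{thm:3}(ii), there are set
values arbitrarily close to $D$, and the assertion follows.
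\end{proof}

\section{Concluding remarks}\label{sec:7}

For the games (\ref{2.1})--(\ref{2.2}), the exterior cone condition is a
consequence of the model. It holds with the sharp constants $r=\infty$ and
$\eta=\eta_N$, and finitely many orients give an exact dual representation
(Theorem \ref{thm:1} and Corollary \ref{cor:2}). For power costs, weighted sums
recover the boundary above the quadratic threshold, and weighted exponential
utilities recover it at the threshold. Below it, arbitrary Pareto frontiers arise
in the limit already for two players (Theorems \ref{thm:2} and \ref{thm:3}).

Several questions remain. Our results concern the set value defined through
approximate equilibria. They do not address its nonemptiness in general, or the
shape of the set of payoffs of exact equilibria. For $N\ge3$ and subquadratic
costs, we have shown that the conditions of Corollary \ref{cor:1}(iii) are
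necessary, but not that they are sufficient. Finally, the contest uses the
additivity of the efforts and the constancy of the matrices $B_i$ and of the
volatility. It would be interesting to know how far these can be relaxed.

\end{document}
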